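# Oblivious Samplers and Minimum-Entropy Coupling of Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimum-entropy coupling is a joint distribution of least entropy with prescribed marginals. Existing approximation algorithms read the marginals as explicit lists. This excludes language models and other distributions on exponentially many strings, for which the available methods are heuristic. We give polynomial-time algorithms with additive guarantees for models accessed only through next-token probabilities. The first is an *oblivious sampler*, which turns shared noise into an exact sample of one model without querying any other. On any family of models, even an exponentially large one, the coupling it induces has expected entropy within 1.11 bits of the minimum. The second couples polynomially many models to within any fixed $\varepsilon>0$. We also prove that oblivious samplers must lose a positive constant, and that without prefix queries the loss is linear in the sequence length.

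## 1 Introduction

The minimum-entropy coupling (MEC) problem asks how little randomness can jointly generate a family $\mathcal P$ of discrete distributions. Its value is

$$\mathrm{OPT}(\mathcal P)=\min\big\{H\big((X_p)_{p\in\mathcal P}\big):\ X_p\sim p\text{ for every }p\in\mathcal P\big\}.$$

Several learning problems reduce to it:

1. *Entropic causal inference* seeks a representation $Y=f(X,E)$ with independent noise $E$ of least entropy. This is the MEC of the conditional laws of $Y$ given $X=x$ (Kocaoglu et al., 2017).
2. *Perfectly secure steganography* has maximal throughput when the message and the covertext are joined by an MEC (Schroeder de Witt et al., 2023).
3. *Markov coding games* use low-entropy couplings to send messages through an agent's trajectory (Sokota et al., 2022).

**A limitation of existing algorithms.** Texts and trajectories have exponentially many possible values, so algorithms that list the support cannot be run on them. Sokota et al. (2024) identify this obstacle and develop heuristics for autoregressive marginals. To our knowledge, it has remained open whether two general autoregressive models can be coupled in polynomial time with a loss independent of the sequence length $T$.

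**Oblivious samplers.** There is a second obstacle when the cause $X$ is itself a sequence, such as a prompt. The family then has exponentially many members, and an algorithm cannot even inspect them all. We therefore look for one sampling rule that is applied to each model separately, with shared noise, and is nearly optimal on whichever family it is applied to.

**Contributions and scope.**

- We construct an oblivious sampler whose expected loss is at most $c_0+\varepsilon$ bits, where $c_0=1.1099\ldots$. Its running time is polynomial in $T$, $1/\varepsilon$ and $\log|\mathcal P|$ (Theorem 5.1).
- For polynomially many models, we reduce the loss to any fixed $\varepsilon>0$ (Theorem 5.3). Both couplings have exact marginals and support conditional sampling.
- We show that an oblivious sampler must lose a constant. If only samples and whole-string likelihoods are available, the loss is $\Omega(T)$ (Section 5.3).
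- Our polynomials have high degree, and we make no claim of practical efficiency. We do not prove that $c_0$ is the best oblivious constant.

## 2 Related Works

**Explicit marginals.** MEC is strongly NP-hard (Kovačević et al., 2015). Cicalese et al. (2019) obtain a loss of one bit for two marginals, and Li (2021) obtains two bits for any number by geometric splitting. Compton et al. (2023) bound the loss of the greedy algorithm by about 0.53 bits for two marginals and 1.22 bits in general. Compton (2025) gives an approximation scheme for a fixed number of marginals. Wang (2026) removes that restriction, with running time $2^{\tilde O(\varepsilon^{-2})}$ times a polynomial in the input length. Listing an autoregressive model for any of these algorithms takes time exponential in $T$.

**Large supports.** The closest work is the iterative MEC method of Sokota et al. (2022, 2024), which solves a small coupling problem at each token. It preserves the marginals, but its entropy has no comparable guarantee against $\mathrm{OPT}$.

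**Sampling and compression.** We use arithmetic coding as in the interval algorithm of Han and Hoshi (1997), and binary expansions of probabilities as in Knuth and Yao (1976). The number $c_0$ also appears as the average overhead of optimal uniform sampling (Lumbroso, 2013). The link between compressing a set and ranking its elements goes back to Goldberg and Sipser (1991), and Trevisan et al. (2005) compress dense sets that have a membership test. Our index follows these ideas and uses random shifts in the manner of Lautemann (1983).

**Packing.** Appendix B uses size rounding and configuration programs from bin packing and scheduling (Fernandez de la Vega and Lueker, 1981; Hochbaum and Shmoys, 1987), together with the remaining-mass bound of Compton et al. (2023). Wang (2026) uses related tools for explicit marginals. We include a proof because our multiplicities are exponentially large.

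## 3 Preliminaries

Logarithms are in base two unless stated otherwise. For reals $y\ge0$ and $t>0$, write $y\bmod t=y-t\lfloor y/t\rfloor$.

**Definition 3.1 (Autoregressive model).** A *model* is a distribution $p$ on $\Sigma^T$ whose probabilities are multiples of $2^{-B}$, where $B\ge T$. It is accessed through an oracle that returns the next-token distribution of any prefix of positive probability.

For example, next-token probabilities with $b$ binary digits give $B=bT$. An oracle call takes unit time, and all our bounds may contain a factor polynomial in $|\Sigma|$.

Order the strings lexicographically and put

$$a(x)=2^Bp(x),\qquad c(x)=\sum_{x'<x}a(x'),\qquad I(x)=\{c(x),\dots,c(x)+a(x)-1\}.$$

The sets $I(x)$ partition $\{0,\dots,2^B-1\}$. With $T$ oracle calls, arithmetic coding computes $I(x)$ from $x$, or finds the string whose interval contains a given integer.

**Definition 3.2 (Refinement).** A distribution $q$ *refines* $p$ if $f(E)\sim p$ for some map $f$ and $E\sim q$.

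Every coupling refines its marginals. Conversely, a common refinement $q$ yields the coupling $(f_p(E))_p$, of entropy at most $H(q)$. Thus $\mathrm{OPT}(\mathcal P)$ is the least entropy of a common refinement.

**Definition 3.3 (Histogram).** A *histogram* describes a distribution by a list of pairs (probability, multiplicity). Both entries are written in binary, and the probabilities are dyadic rationals.

A coupling of models is too large to list, so our algorithms describe it by a public *key* that is generated once. Marginals and entropies always refer to a **fixed** key, and no state is kept between draws. *Conditional sampling* means drawing any requested coordinates given the value of one coordinate.

## 4 Indexing an autoregressive model

The two most direct ways to share randomness between models can each lose about $T/2$ bits.

**Example 1.** Let $p$ output $T/2$ fair bits and then zeros, and let $p'$ output $T/2$ zeros and then fair bits. Then $\mathrm{OPT}=T/2$. Coupling the two next-token distributions at each step spends one bit per step, for a total of $T$.

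**Example 2.** Let both models start with a fair bit. Let $p$ continue with fair bits after a 0 and with zeros after a 1, and let $p'$ do the opposite. The models differ by a relabeling, so $\mathrm{OPT}=(T+1)/2$. Arithmetic decoding of one shared uniform number gives entropy $T$.

To do better, we need access to the strings grouped by probability. We will not count or sort these groups exactly. Instead, we number almost all strings in each group, by a rule that can be evaluated locally in both directions.

Fix a bound $m\ge|\mathcal P|$, a failure probability $\delta\in(0,1/2]$ and an integer $r\ge4$. Set $\eta=2^{-r}$ and $K=(B+1)2^r$. Let $N$ be the least power of two satisfying

$$N\ge72K^2\eta^{-2}\ln\big(2^{2B+3r+2}m/\delta\big),\tag{1}$$

and let $d=\lfloor\eta N/(6K)\rfloor$. The construction has four parts.

1. **Classes.** If $p(x)>0$, the *class* $v$ of $x$ is $a(x)$ with all but its $r+1$ leading binary digits set to zero. There are at most $K$ possible classes. Let $g_v$ be the largest power of two not exceeding $v$, so that $g_v\le a(x)<2g_v$.

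2. **Anchors.** The *anchor* of a string $x$ of class $v$ is $\lceil c(x)/g_v\rceil$. Multiplying the anchor by $g_v$ gives a point of $I(x)$, so anchors within a class are distinct. Let $A_v$ be the set of these anchors.

3. **Buckets.** Let $L_v=\max\{1,2^B/(g_vN)\}$. Draw independent uniform shifts $\sigma_{v,j}\in\mathbb Z_{L_v}$ for $0\le j<N$, shared by all models. For $0\le i<L_v$, bucket $i$ is
$$\{\,jL_v+((i+\sigma_{v,j})\bmod L_v):\ 0\le j<N\,\}.$$
The buckets partition $\{0,\dots,NL_v-1\}$, which contains $A_v$.

4. **Quotas.** Let $n_v(i)$ be the number of elements of $A_v$ in bucket $i$. Set $Q_v=n_v(0)$ if $L_v=1$, and $Q_v=\max\{0,n_v(0)-2d\}$ otherwise.

**Definition 4.1 (Surrogate).** An *index* is a triple $(v,i,k)$ with $0\le i<L_v$ and $1\le k\le Q_v$. Its *weight* is $(1-\eta)v2^{-B}$. If the total weight exceeds $1-\eta$, all quotas are reset to zero. The *surrogate* $\tilde p$ gives each index its weight and puts the remaining mass on a symbol $\bot$.

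The index $(v,i,k)$ *names* the string whose anchor is the $k$th element of $A_v$ in bucket $i$, if there is one. The symbol $\bot$ names nothing. We write $w(x)$ for the weight of the index naming $x$, with $w(x)=0$ if $x$ is unnamed.

**Lemma 4.2.** *For all shifts, $w(x)\le(1-\eta)p(x)$ and $\tilde p(\bot)\ge\eta$. The histogram of $\tilde p$, the string named by an index, and the index naming a string are computable in time $\mathrm{poly}(B,N)$. With probability at least $1-\delta/2$, the following hold for all $p\in\mathcal P$:*

- *(i) every index names a string;*
- *(ii) the unnamed strings have total probability at most $\eta$;*
- *(iii) every named string satisfies $w(x)\ge(1-\eta)^2p(x)$.*

*In that case $\tilde p(\bot)\le3\eta$, and we call $\sigma$ good.*

To *lift* a sample $J\sim\tilde p$, output the string it names. If it names nothing, output an independent draw from the distribution proportional to $p-w$. Below, $h$ is the binary entropy function and $\tilde{\mathcal P}$ is the family of surrogates.

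**Lemma 4.3.** *For all shifts, lifting each coordinate of a coupling $J$ of $\tilde{\mathcal P}$ gives a coupling $X$ of $\mathcal P$. Both $X_p$ given $J_p$ and $J_p$ given $X_p$ can be sampled in expected time $\mathrm{poly}(B,N)$. If $\sigma$ is good, then*

$$H(X)-\mathrm{OPT}(\mathcal P)\le H(J)-\mathrm{OPT}(\tilde{\mathcal P})+m\big(h(3\eta)+3\eta B\big).$$

## 5 Near-minimum-entropy couplings

We use the index in two ways. Appendix B proves Lemma 5.2, and Appendix A proves all other statements.

### 5.1 An oblivious sampler

Each model cuts its weights into pieces whose lengths come from one shared geometric sequence. It then lays the pieces on $[0,1)$ from longest to shortest, so that the pieces of different models are nested.

Let $n=B+r+1$, $G=2^{n+r}$ and $M=8\eta N$. The key has three independent parts, none of which depends on the models:

- the shifts $\sigma$;
- independent uniform shifts $\tau_1,\dots,\tau_N\in\mathbb Z_G$;
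- a scale $\lambda=\eta\lceil\mu/\eta\rceil$, where $\log\mu$ is uniform on $(0,1]$.

The shared noise consists of a uniform $U\in[0,1)$ and a sequence of independent *trials*, each uniform on $\mathbb Z_G\times\{1,\dots,M\}$.

**Main branch.** Put $t_k=\lambda2^{-k}$ and

$$C_p(k)=\sum_x t_k\lfloor w(x)/t_k\rfloor,\qquad 0\le k\le n.$$

This sequence is nondecreasing, and $C_p(0)=0$ because $\lambda>1$. Divide $[C_p(k-1),C_p(k))$ into cells of length $t_k$. Assign the cells, in lexicographic order, to the indices whose weight $w$ satisfies

$$\lfloor w/t_k\rfloor-2\lfloor w/t_{k-1}\rfloor=1.$$

For good $\sigma$, there are exactly as many cells as such indices. If $U<C_p(n)$, let $X_p$ be the string named by the index whose cell contains $U$. This branch returns $x$ with probability $w'(x)=t_n\lfloor w(x)/t_n\rfloor$.

**Correction branch.** Stretch the intervals $I(x)$ by the factor $G/2^B$, so that they partition $\mathbb Z_G$. *Mark* the first $G(p(x)-w'(x))$ points of the interval of $x$. This number is an integer, since $t_n$ is a multiple of $1/G$.

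A trial $(z,k)$ *succeeds* if at least $k$ entries of the list $z+\tau_1,\dots,z+\tau_N$ are marked. It then returns the string that owns the $k$th marked entry. If $U\ge C_p(n)$, let $X_p$ be the result of the first successful trial.

Ordinary rejection sampling would need about $1/\eta$ trials here, which would cancel the $O(\eta)$ probability of this branch in the entropy bound. The shifts let one trial succeed with constant probability.

Let $\gamma$ be Euler's constant and define

$$c_0=\frac12+\frac{1-\gamma}{\ln2}=1.1099\ldots$$

**Theorem 5.1.** *Let $\varepsilon\in(0,1)$, $\Gamma=B+\log(m/\delta)$ and $r=\lceil3\log(\Gamma/\varepsilon)\rceil+r_0$, where $r_0$ is a sufficiently large absolute constant. For every family $\mathcal P$ of at most $m$ models, the following hold with probability at least $1-\delta$ over $(\sigma,\tau)$.*

*(i) For every $\lambda$ and every $p\in\mathcal P$, the law of $X_p$ is exactly $p$.*

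*(ii) For every nonempty subfamily $\mathcal Q\subseteq\mathcal P$,*

$$\mathbb E_\lambda\,H\big((X_p)_{p\in\mathcal Q}\big)\le\mathrm{OPT}(\mathcal Q)+c_0+\varepsilon.$$

*For each individual $\lambda$, the entropy is at most $\mathrm{OPT}(\mathcal Q)+2+\varepsilon$.*

*(iii) The key has length $\mathrm{poly}(\Gamma/\varepsilon)$. Key generation, and sampling or conditional sampling of each requested coordinate, take expected time $\mathrm{poly}(\Gamma/\varepsilon)$.*

Only $\log m$ enters the running time. One key can therefore serve all networks of a given description length, on all prompts of a given length.

### 5.2 An approximation scheme

When every model can be inspected, we can optimize the coupling of the surrogates and then lift it.

**Lemma 5.2.** *Given histograms $p_1,\dots,p_m$ of total description length $L$, a common refinement $q$ with $H(q)\le\mathrm{OPT}+\varepsilon$ can be computed in time $2^{\tilde O(\varepsilon^{-4})}\mathrm{poly}(L)$. It is returned as a histogram, with maps $f_i$ that send $q$ to $p_i$. Evaluating $f_i$, and sampling from $q$ given the value of $f_i$, take expected time within the same bound.*

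**Theorem 5.3.** *Given $m$ models, a randomized algorithm produces a key with the following properties.*

*(i) Every key defines a coupling with exactly the prescribed marginals.*

*(ii) With probability at least $1-\delta$, the entropy of this coupling is at most $\mathrm{OPT}(\mathcal P)+\varepsilon$.*

*(iii) In expectation, key generation, sampling and conditional sampling use $\mathrm{poly}(B,m,1/\varepsilon,\log(1/\delta))$ oracle calls and time $2^{\tilde O(\varepsilon^{-4})}\mathrm{poly}(B,m,\log(1/\delta))$.*

### 5.3 Limits of obliviousness and of weaker access

No oblivious sampler can match the arbitrarily small loss of Theorem 5.3.

**Proposition 5.4.** *There are four distributions and a constant $c>0$ such that, for every random choice of a coupling of all four, some pair has expected joint entropy at least $c$ above the optimum for that pair.*

Prefix queries are also essential.

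**Proposition 5.5.** *Suppose an algorithm can only draw independent samples and evaluate the probabilities of complete strings. Suppose it makes at most $\ell$ queries to build a key, where $1\le\ell\le2^{T/4}$, and at most $\ell$ expected queries in each conditional draw. For large even $T$, there are two binary models on which, with probability at least $0.9$, the key either fails to define a coupling or defines one of entropy at least*

$$\mathrm{OPT}+T/2-\log(\ell+1)-2.$$

### 5.4 Connection to causal inference and steganography

Let $p_x$ be the law of a model's response to the prompt $x$. Applying Theorem 5.1 to $\{p_x\}_x$ gives a structural equation $Y=f(X,E)$ with $E=(X_{p_x})_x$. Its noise entropy is within 1.11 bits of the minimum, on average over $\lambda$. Given an observed response, conditional sampling produces the counterfactual response to another prompt in polynomial time. The sampler never needs the value of $\mathrm{OPT}$, which a single unseen prompt can change by $T$ bits.

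For two models, $I(X;Y)=H(X)+H(Y)-H(X,Y)$. Theorem 5.3 therefore gives a perfectly secure steganographic encoder for any autoregressive message distribution. Its mutual information is within $\varepsilon$ bits of the optimum over the entire text.

## 6 Conclusion

Next-token access suffices for near-minimum-entropy coupling. The loss can be made arbitrarily small for polynomially many models, and its expectation is at most 1.11 bits for exponentially many. The best oblivious constant remains open, as does an algorithm with these guarantees and nearly linear cost in the sequence length.

## Appendix A. Proofs

### Proof of Lemma 4.2

A string of class $v$ satisfies $(1-\eta)a(x)\le v\le a(x)$. This gives the upper bound on $w(x)$ and also (iii). The reset rule gives $\tilde p(\bot)\ge\eta$.

To test whether $t\in A_v$, check that $tg_v<2^B$, decode $tg_v$, and check the class and anchor of the resulting string. Scanning one bucket takes $N$ such tests. One scan computes $Q_v$, and the multiplicity of class $v$ in $\tilde p$ is $L_vQ_v$. One scan also finds the string named by an index. Conversely, a string's anchor determines its bucket, and a scan gives its rank there.

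The count $n_v(i)$ is a sum of $N$ independent indicators, with total mean $|A_v|/L_v$. Since $d\ge\eta N/(12K)$, Hoeffding's inequality gives

$$\Pr\big(\,\big|n_v(i)-|A_v|/L_v\big|>d\,\big)\le2\exp\big(-\eta^2N/(72K^2)\big).$$

There are at most $mK2^B\le m2^{2B+r}$ triples $(p,v,i)$. By (1), with probability at least $1-\delta/2$ none of these deviations occurs.

On that event, $Q_v\le n_v(i)$ for every $i$. Every index then names a distinct string, so the total weight is at most $1-\eta$ and no reset occurs. This proves (i).

If $L_v=1$, every string of class $v$ is named. Otherwise $Q_v\ge|A_v|/L_v-3d$, so at most $3dL_v$ strings of the class are unnamed. Each has probability less than $2g_v2^{-B}=2/(NL_v)$. Their total probability is at most $6d/N\le\eta/K$, and summing over classes proves (ii).

Finally, (ii) and (iii) give $\sum_xw(x)\ge(1-\eta)^3\ge1-3\eta$. ∎

### Proof of Lemma 4.3

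The sample $J_p$ names $x$ with probability $w(x)$. It names nothing with probability $\sum_x(p(x)-w(x))$. Hence $X_p\sim p$.

To sample proportionally to $p-w$, draw $x\sim p$ and accept it with probability $1-w(x)/p(x)\ge\eta$.

To sample $J_p$ given $X_p=x$, return the index of $x$ with probability $w(x)/p(x)$. Otherwise, draw from $\tilde p$ until the draw names nothing. Each attempt succeeds with probability at least $\tilde p(\bot)\ge\eta$.

Now let $\sigma$ be good. Then $J_p$ determines $X_p$ unless $J_p=\bot$, and $p$ has at most $2^B$ atoms. Therefore

$$H(X)\le H(J)+3\eta mB.$$

Next, take an optimal coupling $X^*$ of $\mathcal P$ and sample each $J^*_p$ given $X^*_p$ as above. The result is a coupling of $\tilde{\mathcal P}$. Each $J^*_p$ is determined by $X_p^*$ and the indicator of $J_p^*=\bot$, so

$$\mathrm{OPT}(\tilde{\mathcal P})\le\mathrm{OPT}(\mathcal P)+m\,h(3\eta).$$

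Adding the two inequalities completes the proof. ∎

### Proof of Theorem 5.1

**Exact marginals.** Fix a good $\sigma$. Since $t_n\le\eta2^{-B}$, we have $w(x)-\eta p(x)\le w'(x)\le w(x)$. The marked points therefore have density

$$\alpha_p=1-C_p(n)\in[\eta,4\eta].$$

The marked set does not depend on $\tau$. For fixed $(p,\lambda,z)$, Hoeffding's inequality shows that more than $M=8\eta N$ of the points $z+\tau_j$ are marked with probability at most $\exp(-32\eta^2N)$. There are at most $m2^rG=m2^{B+3r+1}$ such triples. By (1), with probability at least $1-\delta/2$, no list has more than $M$ marked entries. Assume this from now on.

Successful trials are then in bijection with pairs $(y,j)$, where $y$ is marked and $1\le j\le N$. The corresponding trial has $z=y-\tau_j$, and $k$ is the rank of position $j$ among the marked positions of its list. A successful trial thus selects a uniform marked point. The success probability is

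$$\frac{\alpha_pGN}{GM}=\frac{\alpha_p}{8\eta}\ge\frac18.$$

It follows that

$$\Pr(X_p=x)=w'(x)+\alpha_p\cdot\frac{p(x)-w'(x)}{\alpha_p}=p(x),$$

which proves (i).

**A common partition.** Fix $\mathcal Q$ and let $C_k=\min_{p\in\mathcal Q}C_p(k)$. This sequence is nondecreasing, $C_k$ is a multiple of $t_k$, and $1-C_n\le4\eta$. Divide each $[C_{k-1},C_k)$ into cells of length $t_k$. Let $Z$ be the cell containing $U$, with $Z=\bot$ if $U\ge C_n$.

For every $p\in\mathcal Q$, a cell of length $t_k$ lies in $[0,C_p(k))$. That interval is tiled by cells of $p$ with lengths among $t_1,\dots,t_k$. Every cell starts at a multiple of its own length, so our cell lies inside a single cell of $p$. Thus any value $Z\ne\bot$ determines all the outputs.

Let $R$ be the first time by which every $p\in\mathcal Q$ has had a successful trial. Then $\Pr(R>s)\le m(7/8)^s$, so $\mathbb ER=O(1+\log m)$. Since $R$ is a stopping time, a stopped sequence of length $s$ has probability $(GM)^{-s}$. The stopped sequence therefore has entropy $\mathbb E[R]\log(GM)$.

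This sequence is independent of $U$. Together with the first $\log G$ bits of $U$, it determines all the outputs. Using $\log N=O(r+\log\Gamma)$, we obtain

$$H\big((X_p)_{p\in\mathcal Q}\big)\le H(Z)+4\eta\big(\log G+\mathbb E[R]\log(GM)\big)\le H(Z)+O\big(\eta\Gamma(\Gamma+r)\big).\tag{2}$$

The atom $\bot$ contributes $O(\eta r)$ to $H(Z)$. Summation by parts gives

$$H(Z)=\sum_{k=1}^n(C_k-C_{k-1})(k-\log\lambda)+O(\eta r)\le\sum_{k=0}^{n-1}(1-C_k)-\log\lambda+O(\eta r).\tag{3}$$

**Comparison with the optimum.** Let $(q_u)$ be the atoms of an optimal coupling of $\mathcal Q$. Put $\kappa=(1-\eta)^3$ and $t=\mu2^{-k}$. Since $(1-\eta)\lambda\le\mu\le\lambda$, Lemma 4.2(iii) gives

$$t_k\lfloor w(x)/t_k\rfloor\ge t\lfloor\kappa p(x)/t\rfloor$$

for every named $x$. The unnamed strings have mass at most $\eta$. Also, $q$ refines $p$ and the floor function is superadditive. Hence

$$C_p(k)\ge\sum_xt\lfloor\kappa p(x)/t\rfloor-\eta\ge\sum_ut\lfloor\kappa q_u/t\rfloor-\eta.$$

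The last expression does not depend on $p$, so

$$1-C_k\le4\eta+\sum_u\big(\kappa q_u\bmod\mu2^{-k}\big).$$

Define $\Phi_\mu(y)=\sum_{k\ge0}(y\bmod\mu2^{-k})$ for $0<y\le1$. Then (3) yields

$$H(Z)\le\sum_u\Phi_\mu(\kappa q_u)-\log\mu+O(\eta n).\tag{4}$$

**Averaging the scale.** The variable $\mu2^{-k}$ has density $1/(t\ln2)$ on $(2^{-k},2^{1-k}]$. The classical identity $\int_1^\infty(s-\lfloor s\rfloor)s^{-2}\,ds=1-\gamma$ therefore gives

$$\mathbb E\,\Phi_\mu(y)=\frac1{\ln2}\int_0^2(y\bmod t)\frac{dt}t=y\log\frac2y+y\,\frac{1-\gamma}{\ln2}.$$

Moreover, $\mathbb E\log\mu=1/2$ and $\sum_u\kappa q_u\log(1/(\kappa q_u))\le\mathrm{OPT}(\mathcal Q)+O(\eta)$. Substituting in (4),

$$\mathbb E_\lambda H(Z)\le\mathrm{OPT}(\mathcal Q)+c_0+O(\eta n).$$

For an individual $\mu$, let $k_0$ be the least integer with $t=\mu2^{-k_0}\le y$. The first $k_0$ terms of $\Phi_\mu(y)$ equal $y$, the next equals $y-t$, and the rest sum to at most $t$. Thus

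$$\Phi_\mu(y)\le(k_0+1)y\le y\big(\log(\mu/y)+2\big),$$

and (4) gives $H(Z)\le\mathrm{OPT}(\mathcal Q)+2+O(\eta n)$.

For large enough $r_0$, these errors and the error in (2) total at most $\varepsilon$. This proves (ii).

**Computation.** We have $N=\mathrm{poly}(\Gamma/\varepsilon)$. To draw $\lambda$, propose $\mu$ uniformly in $(1,2]$ and accept it with probability $1/\mu$, revealing random digits only as needed.

All indices of a class have the same weight. The numbers $C_p(k)$, the index of a given cell, and the at most $n$ cells of a given index therefore follow from the histogram by integer arithmetic. Testing a mark takes one decoding and one index lookup. A model uses at most eight trials in expectation.

For conditional sampling, it suffices to draw the noise given $X_p=x$. With probability $w'(x)/p(x)$, draw $U$ uniformly from the cells of $x$ and leave the trials unconditioned. Otherwise, draw $U$ uniformly from $[C_p(n),1)$ and run trials until one succeeds for $p$. Replace that trial by the one corresponding to $(y,j)$, where $y$ is a uniform marked point of $x$ and $j$ is uniform. Later trials remain unconditioned. This is the correct conditional law, because the value of the first success is independent of the failures before it. ∎

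### Proof of Theorem 5.3

Take the least $r\ge4$ with $m(h(3\eta)+3\eta B)\le\varepsilon/2$. Then $1/\eta$ is polynomial in $mB/\varepsilon$. Draw $\sigma$, compute the $m$ surrogate histograms, and apply Lemma 5.2 with accuracy $\varepsilon/2$. The key consists of $\sigma$ and the resulting refinement.

To sample, draw $E\sim q$ and lift each $f_i(E)$. To condition on one string, first draw its surrogate value by Lemma 4.3. Then draw $E$ given that value by Lemma 5.2, and lift the other coordinates.

Lemmas 4.2 and 4.3 give (i) and (ii). Lemma 5.2 makes no oracle calls, which gives (iii). ∎

### Proof of Proposition 5.4

Let $X_1,\dots,X_4$ have laws

$$\tfrac1{10}(1,2,3,4),\qquad\tfrac1{10}(1,3,6),\qquad\tfrac1{10}(1,2,7),\qquad\tfrac1{10}(3,7).$$

The first law refines the second and third, and each of these refines the fourth. The losses of these four pairs are therefore

$$H(X_2|X_1),\quad H(X_3|X_1),\quad H(X_4|X_2),\quad H(X_4|X_3).$$

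Suppose all four vanish, and consider the atom of $X_4$ of mass $0.3$. Through $X_2$, it must equal the atom of $X_1$ of mass $0.3$. Through $X_3$, it must equal the union of the atoms of $X_1$ of masses $0.1$ and $0.2$. This is a contradiction.

The sum of the four losses is continuous on the compact set of couplings, so it has a positive minimum $4c$. Taking expectations proves the claim. ∎

### Proof of Proposition 5.5

Let $s=T/2$. Let $Y$ be uniform on a fixed set of $2^s$ strings. Let the other model be uniform on a uniformly random set $S\subset\{0,1\}^T$ of size $2^s$. Then $\mathrm{OPT}=s$. Let $X$ be the algorithm's conditional draw given $Y$.

Call a draw *lucky* if it evaluates or outputs an element of $S$ that has not appeared before, either in that draw or during key generation. Given the transcript, $S$ is uniform among the consistent sets. While fewer than $2^{T-1}$ strings have appeared, a new string lies in $S$ with probability at most $2^{1-s}$. By Markov's inequality, that many strings appear with probability $O(\ell2^{-T})$. A draw is thus lucky with probability $O(\ell2^{-s})$.

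Markov's inequality and averaging now give a set $S$ such that, with probability at least $0.9$ over the key, the conditional probability of a lucky draw is $O(\ell2^{-s})$. Fix this $S$ and such a key, and suppose that $X$ is uniform on $S$.

Let $\mathbf Z$ be the oracle's stream of fresh samples, which is independent of $Y$. Let $J$ be the first position of $X$ among the samples requested in the draw, with $J=0$ if it is absent. If $J=0$, then either the draw was lucky or $X$ is one of at most $\ell$ strings seen during key generation. Hence $\Pr(J=0)=O(\ell2^{-s})$.

Since $\mathbb EJ\le\ell$, we have $H(J)\le\log(\ell+1)+\log e$. For large $T$,

$$I(X;Y)\le I(X;Y\mid\mathbf Z)\le H(X\mid\mathbf Z)\le H(J)+s\Pr(J=0)\le\log(\ell+1)+2.$$

The claim follows from $H(X,Y)=2s-I(X;Y)$. ∎

## Appendix B. Coupling histograms

We prove Lemma 5.2. Notation is local to this appendix, and entropy is measured in nats. Call the atoms of the marginals *bins* and the atoms of a refinement *items*. A common refinement is then one collection of items that exactly fills the bins of each marginal. Let $q^*$ be an optimal one.

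Let $W\ge4$ be a power of two, and put $\zeta=W^{-2}$, $\rho=1-\zeta$ and $s_k=\rho^k$. A size in $(s_{k+1},s_k]$ has *level* $k$. Let $D$ be the least integer with $\rho^D\le\zeta$. Then $\rho^D>\zeta/2$ and $D=O(W^2\log W)$.

Let $K$ be $D$ plus the larger of $(10+W)D$ and the highest bin level. Items of level above $K$ are treated as having level $K$.

### B.1 Separating big and small items

Consider the $W$ *cuts* $a=(10+j)D$ for $0\le j<W$. Each satisfies

$$s_a\le W^{-20},\qquad\ln(1/s_a)=O(W\log W).$$

For some cut, the items of $q^*$ with levels in $[a,a+D)$ have total mass at most $1/W$. Split each of them into $2W^2$ equal parts. The resulting common refinement $q^\circ$ has no items at these levels, and

$$H(q^\circ)\le\mathrm{OPT}+\ln(2W^2)/W.$$

Call an item or bin *big* if its level is below $a$. Big items can lie only in big bins.

An integer vector $(c_k)_{k<a}$ with $0\le c_k\le1/s_a$ is *admissible* if the collection of $c_k$ items of size $\rho^2s_k$, over all $k<a$, fits into the big bins of every marginal. The level counts of the big items of $q^\circ$ are admissible.

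There are $\exp(O(W^4\log^2W))$ vectors, and each marginal has at most $1/s_a$ big bins. Dynamic programming over the bins, with count vectors as states, finds all admissible vectors and their packings.

### B.2 The linear program

For marginal $i$, let group $*$ contain the big bins, and let group $g\ge a$ contain the bins of level $g$. Write $n_{ig}$ for the number of bins in a group and $P_{ig}$ for their total mass.

A *configuration* is a vector $b\in\mathbb Z_{\ge0}^D$ with $\sum_{d=0}^{D-1}b_d\rho^{d+1}\le1$. Its entries sum to at most $2W^2$, so there are $\exp(O(W^2\log W))$ configurations.

For each cut and each admissible $c$, we solve a linear program with the following nonnegative variables:

- $y_*$, the mass of the big items;
- $y_k$ for $a+D\le k\le K$, the mass of the items of level $k$;
- $z_{igk}$, the part of $y_k$ placed in group $g$ of marginal $i$;
- $x_{igb}$, the number of bins of group $g\ne*$ that use configuration $b$.

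We fix $z_{igk}=0$ if $k<a+D$, or if $g\ne*$ and $k<g$. The constraints are

$$\sum_gz_{igk}=y_k,\qquad y_*+\sum_kz_{i*k}=P_{i*},\qquad\rho\sum_{k<a}c_ks_k\le y_*\le\sum_{k<a}c_ks_k,$$

where the first sum includes $g=*$, and, for $g\ne*$ and $0\le d<D$,

$$\sum_kz_{igk}=P_{ig},\qquad\sum_bx_{igb}=n_{ig},\qquad z_{i,g,g+d}\le s_{g+d}\sum_bb_dx_{igb}.$$

We minimize

$$V=\sum_{k<a}c_ks_k\ln(1/s_k)+\sum_{k\ge a+D}y_k\ln(1/s_k).$$

After division by $\ln(1/\rho)$, all coefficients are rational.

The refinement $q^\circ$ gives a feasible point, in which each bin's configuration counts its items of levels $g,\dots,g+D-1$. The objective at this point is at most $H(q^\circ)+(\rho^{-1}-1)\ln(1/s_a)$. The best solution over all cuts and admissible vectors therefore satisfies

$$V\le\mathrm{OPT}+O(W^{-1}\log W).\tag{5}$$

Fix that solution. By Carathéodory's elimination procedure, we may assume that each vector $(x_{igb})_b$ has at most $D+1$ nonzero entries.

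### B.3 Rounding

Let $E=2W^2(D+1)$. Start with the counts $\max\{0,\lfloor z_{igk}/s_k\rfloor-E\}$, and let $N_k$ be the minimum over $i$ of their sum over $g$. Decrease the counts to nonnegative integers $\nu_{igk}$ with $\sum_g\nu_{igk}=N_k$ for every $i$.

At most $k+1$ groups of a marginal receive level $k$, so $N_k\ge y_k/s_k-(E+1)(k+1)$. Consequently,

$$0\le z_{igk}/s_k-\nu_{igk}\le(E+1)(k+1).\tag{6}$$

The *main items* have sizes $\rho^2s_k$. There are $c_k$ of them for $k<a$ and $N_k$ for $k\ge a+D$. We pack them into marginal $i$ by placing $\nu_{igk}$ items of type $k$ in group $g$.

**Groups $g\ne*$.** Give configuration $b$ to $\lfloor x_{igb}\rfloor$ bins. The items of a configuration fit, because

$$\sum_db_d\rho^2s_{g+d}\le s_{g+1}.$$

Taking floors loses at most $E$ slots of each type, so all items of types below $g+D$ find a slot.

Every remaining item is at most $\zeta$ times the size of any bin in the group. Insert these items by first fit. A failure would mean that every bin is more than a fraction $\rho$ full. This is impossible, since the group is assigned mass at most $\rho^2P_{ig}$.

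**Group $*$.** Pack the big items using admissibility. Every other item has size at most $\zeta s_a$, and the total assigned mass is at most

$$\rho y_*+\rho^2(P_{i*}-y_*)\le\rho P_{i*}.$$

First fit succeeds by the same argument.

The main items have total mass at most one. Their contribution to the entropy is thus at most

$$\rho^2V+2\ln(1/\rho).\tag{7}$$

Put $\beta=1-\rho^2$ and

$$e_g=(E+1)\sum_{k\ge g}(k+1)s_k=O(W^9g\,s_g).$$

By (6), the free space is at most $\beta P_{ig}+e_g$ in group $g\ne*$, and at most $\beta+e_a$ in group $*$.

### B.4 Filling the free space

Let $r_i(j)$ be the free space in bin $j$ of marginal $i$. These numbers are dyadic, and their total $R$ does not depend on $i$. Define

$$C_i(t)=\sum_jt\lfloor r_i(j)/t\rfloor,\qquad C(t)=\min_iC_i(t).$$

For $t=1,\frac12,\frac14,\dots$, add $(C(t)-C(2t))/t$ items of size $t$.

The items added earlier have total mass $C(2t)$, and their sizes are multiples of $t$. Marginal $i$ therefore has room for $(C_i(t)-C(2t))/t$ new items, which is enough. Once $t$ divides every $r_i(j)$, all bins are full and we have a common refinement.

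Let $F(t)$ be the mass of the added items of size at most $t$. Their contribution to the entropy is $\int_0^1F(t)\,dt/t$. If $t'$ is the power of two in $(t,2t]$, then

$$F(t)=R-C(t')=\max_i\sum_j\big(r_i(j)\bmod t'\big)\le\max_i\sum_j\min\{r_i(j),2t\}.$$

We have $n_{ig}\le P_{ig}/s_{g+1}$, and every bin of group $g\neq *$ has size at most $2s_{g+1}$. This group therefore contributes at most

$$\min\{\beta P_{ig}+e_g,\,2tn_{ig}\}\le\sum_{j\in\text{group }g}\min\{\beta p_i(j),4t\}+\min\{e_g,2t/s_{g+1}\}.$$

The function $y\mapsto\min\{\beta y,4t\}$ is subadditive, and $q^*$ refines every $p_i$. Hence

$$F(t)\le\sum_u\min\{\beta q_u^*,4t\}+\min\{\beta+e_a,2t/s_a\}+\sum_{g\ge a}\min\{e_g,2t/s_{g+1}\}.$$

We integrate the three terms using

$$\int_0^1\min\{y,At\}\frac{dt}t\le y\big(1+\max\{0,\ln(A/y)\}\big).$$

- The first term gives at most $\beta\,\mathrm{OPT}+\beta(1+\ln(4/\beta))$.
- Since $a=O(W^4)$, we have $e_a=O(W^{-7})$. The second term gives $O(W^{-2}\cdot W\log W)$.
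- Since $e_g\ge s_g$, the logarithm in the $g$th summand is $O(g)$. The third term gives $O\big(W^9\sum_{g\ge a}g^2s_g\big)=O(W^{19}s_a)=O(1/W)$.

Combining these bounds with (5) and (7),

$$H(q)\le(\rho^2+\beta)\,\mathrm{OPT}+O(W^{-1}\log W)=\mathrm{OPT}+O(W^{-1}\log W).$$

A choice of $W=O(\varepsilon^{-1}\log(2/\varepsilon))$ makes the error at most $\varepsilon$ bits.

### B.5 Representation and running time

We have $K=O(W^4+W^2L)$, and all sizes and counts have $\mathrm{poly}(W,L)$ bits. In particular, there are $\mathrm{poly}(W,L)$ item types.

List the big bins individually. Store the other bins as *runs* of consecutive bins with equal size, configuration and contents. Assigning configurations adds at most $D+1$ runs per group. Inserting any number of identical items, into slots or by first fit, takes a constant number of arithmetic operations per run and adds at most two runs per group. The whole algorithm therefore takes time

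$$\exp(O(W^4\log^2W))\,\mathrm{poly}(L)=2^{\tilde O(\varepsilon^{-4})}\mathrm{poly}(L).$$

Finally, number the items of each type, and assign them to the bins of each marginal in order. The bin $f_i$ of an item is found by scanning the runs and dividing. The contents of a bin form one interval of item numbers for each type, so an item can be sampled given its bin within the same time bound. ∎
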